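# Permanents, Determinants and the Cost of Positive Definiteness

Claude

*Autonomous unpublished manuscript*

## Abstract

For two clouds of $n$ points and a positive definite kernel $\kappa$ on points, the permanent of $[\kappa(x_i,y_j)]$ is a positive definite kernel on clouds. When $\kappa$ takes values in $[0,1]$, it can be approximated within a factor $1+\varepsilon$ in randomized polynomial time. We show that approximation becomes hard if the result must itself be positive definite. Our lower bounds apply to algorithms which see two clouds only through the values of $\kappa$, use the same random bits for all pairs of clouds, and work for every normalized $\kappa$ with values in $[0,1]$.

If such an algorithm ignores the order of the points and is accurate within a factor $2^{\mathrm{poly}(n)}$, then two of its values give the exact permanent of a nonnegative integer matrix. The same holds for approximations of $\exp(-d_{\mathrm{MK}})$, where $d_{\mathrm{MK}}$ is the optimal transportation cost. If the algorithm may use the order of the points, it still cannot reach the factor $1.78^n$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

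We finally consider the smaller class of kernels induced by negative definite costs, which these bounds do not cover. There we construct, from one random draw, a positive definite kernel which takes $O(n^5)$ arithmetic operations and, with high probability, approximates $\exp(-d_{\mathrm{MK}})$ within a factor $2^{O(n)}n!$ on all pairs of clouds at once.

## 1 Introduction

Two clouds of points $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_n\}$ are naturally compared through their matchings. Given a cost $t$ between points, the Monge-Kantorovich cost $d_{\mathrm{MK}}(X,Y)=\min_\sigma\sum_i t(x_i,y_{\sigma(i)})$ can be computed in polynomial time, but $e^{-d_{\mathrm{MK}}}$ is not positive definite in general. Cuturi [2007] proved that the sum over all matchings,

$$k_{\mathrm{per}}(X,Y)=\operatorname{per}[\kappa(x_i,y_j)],\qquad \kappa=e^{-t},$$

is positive definite as soon as $\kappa$ is. The two quantities are related by

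$$e^{-d_{\mathrm{MK}}}\le k_{\mathrm{per}}\le n!\,e^{-d_{\mathrm{MK}}}.\tag{1}$$

Since the permanent is #P-hard [Valiant, 1979], Cuturi suggested using the approximation scheme of Jerrum *et al.* [2004] when $\kappa$ lies between 0 and 1. He also noted that an approximate formula for a related kernel might lose positive definiteness.

Later work looked for substitutes which are both tractable and positive definite. Huang and Jebara [2009] used the Bethe approximation, which is accurate within a factor $2^{n/2}$ [Anari and Rezaei, 2019]. They observed positive definite Gram matrices in their experiments, and Vontobel [2013] recorded the general statement as a conjecture. The Northwestern kernel [Cuturi, 2012] is positive definite and fast, but it sums over a small sample of plans and has no guarantee such as (1).

We ask in this paper whether any method can be fast, accurate and positive definite together. The known hardness of the permanent does not settle this, because nonnegative permanents are easy to approximate. We are not aware of an earlier lower bound which uses the positive definiteness of the approximation.

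Our starting point is that positive definiteness forces a function to be a power series. For functions of one kernel value this goes back to Schoenberg [1942] and Vasudeva [1979]. Versions for functions of matrices, under other hypotheses, appear in [Klotz and Mädler, 2016; Pascoe, 2019]. We prove the version we need in Section 2. In Section 3 we deduce that an approximation which ignores the order of the points has the exact permanent as its leading term, up to a constant. In Section 4 we allow the order to be used, and obtain hardness up to the factor $e^{(\gamma-\varepsilon)n}$, where $\gamma$ is Euler's constant and $e^\gamma>1.78$. This factor is larger than the one reached deterministically by the Bethe approximation. Section 5 gives a polynomial time kernel for negative definite costs, and Section 6 discusses the scope of these results.

## 2 Positive definite rules and weighted generating functions

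We call *base kernel* a positive definite kernel $\kappa$ on a set $\mathcal X$, with rational values in $[0,1]$ and $\kappa(x,x)=1$. For sequences $\mathbf x,\mathbf y\in\mathcal X^n$ we write $\kappa(\mathbf x,\mathbf y)=[\kappa(x_i,y_j)]$. A *rule* is an arbitrary real function $R$ of three $n\times n$ matrices. It turns each base kernel into the function

$$k(\mathbf x,\mathbf y)=R\big(\kappa(\mathbf x,\mathbf x),\,\kappa(\mathbf x,\mathbf y),\,\kappa(\mathbf y,\mathbf y)\big).$$

The rule is *positive definite* if $k$ is a symmetric positive definite kernel on $\mathcal X^n$ for every base kernel. It is *unordered* if $k$ does not change when either sequence is reordered. No continuity is assumed.

We only use the function

$$h(A)\overset{\text{def}}{=}R(I,A,I),$$

which is defined for all nonnegative rational matrices $A$ of operator norm at most 1.

We write $|A|$ for the sum of the entries of a nonnegative matrix or vector, $E_{ij}$ for the matrix units, and $D_r$ for the diagonal matrix with diagonal $r$. For a table $F=[f_{ij}]\in\mathbb N^{n\times n}$, let $A^F=\prod a_{ij}^{f_{ij}}$ and $F!=\prod f_{ij}!$. Two words $u,v\in\{1,\dots,n\}^N$ define the table $F(u,v)=\sum_l E_{u_lv_l}$. Every table of sum $N$ has this form, and if its margins are $r$ and $c$, then $F(u,u)=D_r$ and $F(v,v)=D_c$.

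The next result says that, near zero, every positive definite rule is a sum of weighted generating functions of transportation polytopes.

**Proposition 1** *For every positive definite rule there is a function $\psi:\mathbb N^{n\times n}\to\mathbb R$ such that, for all nonnegative rational $A$ with $|A|<1$,*

$$h(A)=\sum_F\psi(F)\frac{A^F}{F!}.$$

*Moreover:*

*(a) $\sum_{|F|=N}|\psi(F)|A^F/F!\le h(I)\,|A|^N$ for every $N\ge0$;*

*(b) the matrix $[\psi(F(u,v))]$, indexed by words of length $N$, is positive semidefinite for every $N\ge 0$;*

*(c) $\psi(I)\le h(I)$.*

The proof uses finite differences, as in the theory of positive definite functions on semigroups [Berg *et al.*, 1984]. Let $\Delta_Bh(A)=h(A+B)-h(A)$. Call a finite matrix $K=[K_{ab}]$ of $n\times n$ blocks *admissible* if it is positive semidefinite, its entries are rational numbers in $[0,1]$, and each block $K_{aa}$ is diagonal.

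**Lemma 2** *If $K^1,\dots,K^N$ and their sum are admissible, then*

$$\big[\Delta_{K^1_{ab}}\cdots\Delta_{K^N_{ab}}h(0)\big]_{a,b}$$

*is positive semidefinite.*

*Proof.* We first show that $[h(K_{ab})]$ is positive semidefinite for every admissible $K$. Take points $(a,p,i)$ with $1\le p\le m$ and $1\le i\le n$. Let $\kappa$ equal $(K_{ab})_{ij}$ on distinct points $(a,p,i)$ and $(b,q,j)$, and 1 on the diagonal. This matrix is obtained by repeating the rows and columns of $K$ and then increasing the diagonal, so it is a base kernel.

Each sequence $\mathbf x^{a,p}=((a,p,i))_{i\le n}$ has Gram matrix $I$, and $\kappa(\mathbf x^{a,p},\mathbf x^{b,q})=K_{ab}$ when $(a,p)\ne(b,q)$. Giving the weight $z_a/m$ to $\mathbf x^{a,p}$, we obtain

$$\sum_{a,b}z_az_b\,h(K_{ab})+\frac1m\sum_az_a^2\big(h(I)-h(K_{aa})\big)\ge0.$$

The claim follows by letting $m\to\infty$.

Now index blocks by pairs $(a,S)$ with $S\subseteq\{1,\dots,N\}$, and put $\sum_{l\in S\cap S'}K^l_{ab}$ in position $((a,S),(b,S'))$. This matrix is a sum of Kronecker products of positive semidefinite matrices, and it is admissible. Apply the claim with weights $z_a(-1)^{|S|}$. Since

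$$\sum_{S,S':\,S\cap S'=L}(-1)^{|S|+|S'|}=(-1)^{N-|L|},$$

we get

$$\sum_{a,b}z_az_b\sum_L(-1)^{N-|L|}\,h\Big(\sum_{l\in L}K^l_{ab}\Big)\ge0,$$

which is the required inequality. ■

*Proof of Proposition 1.* For an integer $M\ge1$ and a table $F$ whose margins are at most $M$, set

$$\delta_M(F)=\Big(\prod_{i,j}\Delta_{E_{ij}/M}^{f_{ij}}\Big)h(0).$$

If $MA$ is such a table, Newton's formula reads

$$h(A)=\sum_{F\le MA}\delta_M(F)\prod_{i,j}\binom{Ma_{ij}}{f_{ij}}.\tag{2}$$

Let $F=F(u,v)$ have sum $N\le M$. Lemma 2, applied to

$$K^l=\frac1M\begin{pmatrix}I&E_{u_lv_l}\\E_{v_lu_l}&I\end{pmatrix},$$

gives $|\delta_M(F)|\le\Delta^N_{I/M}h(0)$. In particular, all terms of the identity $h(I)=\sum_{N=0}^M\binom MN\Delta^N_{I/M}h(0)$ are nonnegative. Hence

$$|\delta_M(F)|\le h(I)\Big/\binom MN.\tag{3}$$

When $|A|<1$, Vandermonde's identity then shows that the terms of (2) with $|F|=N$ have total absolute value at most

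$$h(I)\binom{M|A|}{N}\Big/\binom MN\le h(I)\,|A|^N.\tag{4}$$

By (3), $M^{|F|}\delta_M(F)$ is bounded in $M$ for each $F$. A diagonal argument gives a subsequence of $M=1!,2!,3!,\dots$ along which it converges for every $F$. We call the limit $\psi(F)$. For rational $A$, the matrix $MA$ is eventually integral along this subsequence. Dominated convergence in (2), justified by (4), gives the expansion and (a).

For (b), apply Lemma 2 to the rank one matrices $K^l=[E_{u_lv_l}/M]_{u,v}$ with $M\ge N$. It shows that $[\delta_M(F(u,v))]$ is positive semidefinite, and we pass to the limit.

For (c), Lemma 2 with a single block gives $\delta_M(D_r)\ge0$ whenever all $r_i\le M$. All terms of (2) are therefore nonnegative at $A=I$, and the term $F=I$ gives $M^n\delta_M(I)\le h(I)$. ■

## 3 Approximations which ignore the order of the points

A *scheme with ratio* $C=C(n)$ is a family of rules $R_\omega$, one for each $n$ and each random tape $\omega$, with two properties:

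- every $R_\omega$ is positive definite;
- for each fixed input, $k_{\mathrm{per}}\le k\le C\,k_{\mathrm{per}}$ with probability at least $9/10$ over $\omega$.

The scheme is *unordered* if all its rules are. It is *polynomial* if, given access to $\omega$, one can evaluate $R_\omega$ within $2^{-b}$ in time polynomial in $b$ and in the bit length of the three matrices. Deterministic rules are a special case.

**Proposition 3** *Suppose that an unordered scheme has ratio $C(n)\le2^{\mathrm{poly}(n)}$. Then the permanent of any matrix $B\in\mathbb N^{n\times n}$ can be computed exactly, with probability at least $3/5$, from two evaluations of the scheme on $n$ points, with inputs and precision of polynomial length. Hence no such scheme is polynomial unless $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.*

By (1), the same conclusion holds with $e^{-d_{\mathrm{MK}}}$ in place of $k_{\mathrm{per}}$, where $t=-\log\kappa\in[0,\infty]$.

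We derive the proposition from a lemma which holds for all schemes. For $w:S_n\to\mathbb R$, define

$$\operatorname{per}_wA=\sum_{\sigma\in S_n}w(\sigma)\prod_ia_{i\sigma(i)}.$$

We say that $w$ is positive definite if $[w(\tau\sigma^{-1})]_{\sigma,\tau}$ is symmetric positive semidefinite.

**Lemma 4** *Fix $n$ and a scheme with ratio $C$. With probability at least $3/5$ over $\omega$, there is a positive definite function $w$ on $S_n$ such that*

$$w(\mathrm{id})\le C,\qquad \bar w\overset{\text{def}}{=}\frac1{n!}\sum_\sigma w(\sigma)\ge1,$$

*and, for all $B\in\mathbb N^{n\times n}$ and all positive integers $M\ge2|B|$,*

$$\big|M^nh(B/M)-\operatorname{per}_wB\big|\le \frac{2C\,|B|^{n+1}}{M}.\tag{5}$$

*Proof.* Let $\beta_i=(n+1)^i$ and $\alpha_i^\pm=(n+1)^{n+1}\pm\beta_i$ for $1\le i\le n$. Let $\mathbf 1$ and $J$ be the vector and the matrix of ones. For large integers $s$, consider the three inputs $(I,A,I)$ with

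$$A=A_s^\pm=\operatorname{diag}\big(s^{-\alpha_i^\pm}\big)\qquad\text{or}\qquad A=J/s.$$

For each of these three sequences, Fatou's lemma bounds by $1/10$ the probability that the approximation guarantee fails for all large $s$. Thus, with probability at least $3/5$, the guarantee holds infinitely often along each sequence and also holds at $(I,I,I)$. Fix such an $\omega$, so that $h(I)\le C$, and let $\psi$ be given by Proposition 1.

Let $r\in\mathbb N^n$ satisfy $|r|\le n$ and $r\ne\mathbf 1$. Uniqueness of expansions in base $n+1$ gives $\langle r-\mathbf 1,\beta\rangle\ne0$. Therefore

$$\langle r-\mathbf 1,\alpha^\pm\rangle=(n+1)^{n+1}(|r|-n)\pm\langle r-\mathbf 1,\beta\rangle$$

is negative for at least one sign. By (b), the expansion of $h$ at a diagonal matrix has only nonnegative terms, so

$$\frac{h(A_s^\pm)}{\operatorname{per}A_s^\pm}\ge\frac{\psi(D_r)}{D_r!}\,s^{-\langle r-\mathbf 1,\alpha^\pm\rangle}.$$

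The left side is at most $C$ infinitely often. This forces $\psi(D_r)=0$.

Property (b) also gives $\psi(F)^2\le\psi(D_r)\psi(D_c)$ when $F$ has margins $r$ and $c$. So $\psi$ vanishes on all tables of sum at most $n$, except for the permutation matrices $P_\sigma=\sum_iE_{i\sigma(i)}$. Set $w(\sigma)=\psi(P_\sigma)$. By (a),

$$|h(A)-\operatorname{per}_wA|\le C\sum_{N>n}|A|^N\le2C|A|^{n+1}\qquad\text{for }|A|\le\tfrac12,$$

which is (5).

When two permutations are read as words, $F(\sigma,\tau)=P_{\tau\sigma^{-1}}$. Hence $w$ is positive definite by (b), and $w(\mathrm{id})\le C$ by (c). Finally, $h(J/s)/\operatorname{per}(J/s)$ tends to $\bar w$ and is at least 1 infinitely often. ■

*Proof of Proposition 3.* Work on the event of Lemma 4. For an unordered rule, $h(P_\sigma/M)$ does not depend on $\sigma$. By (5), $w$ is a constant $w_0\in[1,C]$.

Let $\epsilon=1/(4+4|B|^n)$. By (5) again, for an integer $M$ of polynomial bit length, evaluating $h(B/M)$ and $h(I/M)$ to polynomially many digits gives both $w_0\operatorname{per}B$ and $w_0$ within $\epsilon$. The quotient of the two estimates differs from $\operatorname{per}B$ by at most

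$$\frac{\epsilon\,(1+\operatorname{per}B)}{1-\epsilon}\le\frac13,$$

since $\operatorname{per}B\le|B|^n$. Rounding gives $\operatorname{per}B$. A majority vote over independent tapes and Valiant's theorem give the last assertion. ■

## 4 Approximations which use the order of the points

An algorithm could sort the clouds first and then use the positions of the points. The weight $w$ then need not be constant. For instance, doubling the diagonal of $\kappa(\mathbf x,\mathbf y)$ before taking its permanent is a positive definite rule. We show that such algorithms still cannot be both fast and accurate.

**Proposition 5** *Let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no polynomial scheme with ratio $e^{(\gamma-\varepsilon)n}$.*

The idea is that $\operatorname{per}_w$ is a polynomial, so its values on nonnegative matrices determine its values on complex ones. Positive definiteness of $w$ keeps it close to the permanent on randomly reordered complex Gram matrices of low rank, where approximation is hard.

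For nonzero $v_1,\dots,v_n\in\mathbb C^d$, let

$$\theta=\max_{\|z\|=1}\Big(\prod_{i=1}^n|\langle v_i,z\rangle|^2\Big)^{1/n}.$$

**Lemma 6 (Ebrahimnejad, Nagda, Oveis Gharan)** *For every $\varepsilon\in(0,\gamma)$, it is NP-hard to approximate $\theta$ within a factor $e^{\gamma-\varepsilon}$, the dimension and the vectors being the input.*

This is Theorem 1.5 of [Ebrahimnejad *et al.*, 2024] over $\mathbb C$ with $q=0$, since $\theta$ is the square of their $2\to0$ norm up to normalization. We also borrow from that paper the device of repeating the vectors to obtain a Gram matrix of low rank.

For a partition $\eta$ of $n$, let $\chi_\eta$ be the corresponding irreducible character of $S_n$. The normalized immanant $\operatorname{imm}_\eta$ is $\operatorname{per}_w$ for $w=\chi_\eta/\chi_\eta(\mathrm{id})$.

**Lemma 7** *Let $B=[\langle v_i,v_j\rangle]$. Then $\operatorname{per}B\ge n!\,\theta^n$, and for every $\eta$,*

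$$\operatorname{imm}_\eta B\le(n+d)^{d(d+1)}\,n!\,\theta^n.$$

The second inequality is a weak form of the permanental dominance conjecture of Lieb [1966], whose immanant case is proved in a recent preprint [arXiv:2612.21528]. We claim no novelty for the lemma, and give a direct proof so as not to depend on that work. It combines standard Schur-Weyl estimates [Fulton and Harris, 1991; Keyl and Werner, 2001] with Gaussian rounding [Anari *et al.*, 2017].

*Proof.* We first show that for a positive semidefinite $d\times d$ matrix $\rho$ of trace 1, with eigenvalues $\rho_j$ and entropy $H=-\sum_j\rho_j\log\rho_j$,

$$\prod_i\langle v_i,\rho v_i\rangle\le e^{nH}\theta^n.\tag{6}$$

We may assume that the left side is positive. Let $z$ be a centered complex Gaussian vector with covariance $\rho$. Then $|\langle v_i,z\rangle|^2$ is exponential with mean $\langle v_i,\rho v_i\rangle$, and its expected logarithm is $\log\langle v_i,\rho v_i\rangle-\gamma$. Taking expected logarithms in $\prod_i|\langle v_i,z\rangle|^2\le\theta^n\|z\|^{2n}$ reduces (6) to the inequality $\gamma+E\log\|z\|^2\le H$.

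Let $Q(s)=\prod_j(1+\rho_js)$, so that $Ee^{-s\|z\|^2}=1/Q(s)$. We use Frullani's formula $\log(a/b)=\int_0^\infty(e^{-sb}-e^{-sa})\,ds/s$, with $a=\|z\|^2$ and $b$ a standard exponential variable. Taking expectations gives

$$\gamma+E\log\|z\|^2=\int_0^\infty\Big(\frac1{1+s}-\frac1{Q(s)}\Big)\frac{ds}s.$$

Direct integration, one eigenvalue at a time, gives

$$H=\int_0^\infty\Big(\frac{Q'(s)}{Q(s)}-\frac1{1+s}\Big)\frac{ds}s.$$

It thus suffices that $2Q\le(1+s)(1+Q')$ for $s\ge0$. Write $Q=1+s+\sum_{k\ge2}e_ks^k$ with $e_k\ge0$. Then

$$(1+s)(1+Q')\ge2+2s+\sum_{k\ge2}ke_ks^k\ge2Q,$$

and (6) is proved.

Let $v=v_1\otimes\cdots\otimes v_n$, and let $\Pi_\eta$ be the projection of $(\mathbb C^d)^{\otimes n}$ on its $S_n$-isotypic component of type $\eta$. The character formula for this projection gives

$$\operatorname{imm}_\eta B=\frac{n!}{\chi_\eta(\mathrm{id})^2}\,\|\Pi_\eta v\|^2.\tag{7}$$

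For a unit vector $z$, the tensor $z^{\otimes n}$ is symmetric and has norm 1. The case $\eta=(n)$ thus yields $\operatorname{per}B\ge n!\,|\langle v,z^{\otimes n}\rangle|^2$, which is the first claim.

If $\eta$ has more than $d$ parts, then $\Pi_\eta=0$. Otherwise pad $\eta$ with zeros and take $\rho=\operatorname{diag}(\eta_1,\dots,\eta_d)/n$. By Schur-Weyl duality, averaging over the unitary group gives

$$\int(U\rho U^*)^{\otimes n}\,dU=\sum_\zeta\frac{s_\zeta(\rho)}{s_\zeta(I)}\,\Pi_\zeta,$$

where $\zeta$ ranges over partitions of $n$ with at most $d$ parts and $s_\zeta$ is the Schur polynomial. All coefficients are nonnegative, and $s_\eta(\rho)\ge\prod_j\rho_j^{\eta_j}=e^{-nH}$. Evaluating both quadratic forms at $v$ and using (6), we get

$$\|\Pi_\eta v\|^2\le s_\eta(I)\,e^{2nH}\theta^n.\tag{8}$$

Set $\ell_j=\eta_j+d-j$ and $V=\prod_{i<j}(\ell_i-\ell_j)\ge1$. The dimension formulas of Weyl and Frobenius give $s_\eta(I)\le V$ and $\chi_\eta(\mathrm{id})=n!\,V/\prod_j\ell_j!$. Moreover,

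$$\prod_j\ell_j!\le(n+d)^{d(d-1)/2}\prod_j\eta_j!,\qquad \frac{n!}{\prod_j\eta_j!}\ge\frac{e^{nH}}{(n+1)^d}.$$

Hence $s_\eta(I)/\chi_\eta(\mathrm{id})^2\le(n+d)^{d(d+1)}e^{-2nH}$. Together with (7) and (8), this is the second claim. ■

*Proof of Proposition 5.* We may assume $\varepsilon<\gamma$. Suppose that a polynomial scheme has ratio $C=e^{(\gamma-\varepsilon)n}$. Take an instance of Lemma 6, scaled so that the coordinates are Gaussian integers. Repeating all vectors equally often does not change $\theta$. With polynomially many repetitions we can ensure that their number $n$ satisfies

$$60\,(n+d)^{d(d+1)}\le e^{\varepsilon n/2}.\tag{9}$$

Let $B$ be their Gram matrix. Draw $\omega$ and an independent uniform permutation $\pi$, and set $B^\pi=[b_{\pi(i)\pi(j)}]$. We work on the event of Lemma 4.

We first bound $\operatorname{per}_wB^\pi$ from below. For any positive definite function $w'$,

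$$\operatorname{per}_{w'}B=\frac1{n!}\sum_{\sigma,\tau}w'(\tau\sigma^{-1})\prod_lb_{\sigma(l)\tau(l)}\ge0$$

by the Schur product theorem, and likewise for $B^\pi$. The constant vector is an eigenvector of $[w(\tau\sigma^{-1})]$ with eigenvalue $n!\,\bar w$, so $w'=w-\bar w$ is positive definite. Consequently, for every $\pi$,

$$\operatorname{per}_wB^\pi\ge\bar w\operatorname{per}B\ge\operatorname{per}B\ge n!\,\theta^n.\tag{10}$$

For the upper bound, note that $E_\pi\operatorname{per}_wB^\pi=\operatorname{per}_{\tilde w}B$, where $\tilde w$ is the average of the conjugates of $w$. As a positive definite class function, $\tilde w$ is a nonnegative combination of the normalized characters. Its coefficients sum to $w(\mathrm{id})\le C$. By Lemma 7 and Markov's inequality, with probability at least $19/20$ over $\pi$,

$$\operatorname{per}_wB^\pi\le20\,C\,(n+d)^{d(d+1)}\,n!\,\theta^n.\tag{11}$$

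It remains to compute $\operatorname{per}_wB^\pi$. Write $B^\pi=B_0+\mathrm iB_1-B_2-\mathrm iB_3$, where the $B_j\in\mathbb N^{n\times n}$ are the positive and negative parts of its real and imaginary parts. The polynomial

$$p(z)=\operatorname{per}_w(B_0+zB_1+z^2B_2+z^3B_3)$$

has degree at most $3n$, and $p(\mathrm i)=\operatorname{per}_wB^\pi$. By (5), the scheme gives $p(0),\dots,p(3n)$ to any polynomial number of digits in polynomial time. The Lagrange coefficients which express $p(\mathrm i)$ through these values have modulus $2^{O(n\log n)}$, so we obtain $p(\mathrm i)$ within $1/2$.

Since $\operatorname{per}B$ is a positive Gaussian integer, (10) gives $p(\mathrm i)\ge1$. The real part of our estimate therefore lies between $p(\mathrm i)/2$ and $3p(\mathrm i)/2$. By (9), (10) and (11), it determines $\theta$ within a factor $e^{\gamma-\varepsilon/2}$, with probability at least $\frac35\cdot\frac{19}{20}>\frac12$. Taking the median of independent runs and applying Lemma 6 gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ■

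## 5 A determinant kernel for negative definite costs

We now assume more of the kernel on points: $\kappa$ is nonnegative and $\sqrt\kappa$ is positive definite. By Schoenberg's theorem [Berg *et al.*, 1984, Theorem 3.2.2], this holds for $\kappa=e^{-t}$ whenever $t$ is negative definite. Examples are the Euclidean distance and its square, in any dimension. Clouds may have repeated points, so integral histograms of sum $n$ are included.

Fix a total order on $\mathcal X$, such as the lexicographic order, and list each cloud in that order. Draw $m=12n^2$ matrices $G_1,\dots,G_m$ of size $n\times n$, with independent entries uniform in $[-1,1]$ and truncated to $10n$ binary digits. Let $\lambda$ be the least integer which bounds all their operator norms. With $S=[\sqrt{\kappa(x_i,y_j)}]$, and $\circ$ denoting the entrywise product, define

$$k_{\det}(X,Y)=2^{14n}\sum_{l=1}^m\Big(\det(S\circ G_l)^2+\det(S\circ G_l^\top)^2+2\lambda^{2n}\prod_i\kappa(x_i,y_i)\Big).$$

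Given $S$, this takes $O(n^5)$ arithmetic operations.

**Proposition 8** *For every draw, $k_{\det}$ is positive definite whenever $\sqrt\kappa$ is. There is an absolute constant $c_0$ such that, with probability at least $1-2^{-n}$, the bounds*

$$k_{\mathrm{per}}(X,Y)\le k_{\det}(X,Y)\le c_0^n\Big(k_{\mathrm{per}}(X,Y)+n!\prod_i\kappa(x_i,y_i)\Big)$$

*hold simultaneously for all $\mathcal X$, $\kappa$, $X$ and $Y$. In that case*

$$e^{-d_{\mathrm{MK}}}\le k_{\det}\le2c_0^n\,n!\,e^{-d_{\mathrm{MK}}}.$$

Thus $-\log k_{\det}$ is within $\log n!+O(n)$ of $d_{\mathrm{MK}}$, which matches to leading order the bound (1) for the permanent.

Squared determinants were used as kernels on sets by Wolf and Shashua [2003], and as estimators of one permanent by Godsil and Gutman [1981] and Barvinok [1999]. Here we need one draw to serve for all matrices. The next lemma obtains this from Barvinok's row-by-row argument and the scaling method of Linial *et al.* [2000].

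**Lemma 9** *For every nonnegative matrix $S$ and every $G$ with entries in $[-1,1]$,*

$$\det(S\circ G)^2\le e^n\operatorname{per}(S\circ S).$$

*With probability at least $1-2^{-2n^3}$, all nonnegative matrices $S$ satisfy*

$$\max_l\det(S\circ G_l)^2\ge2^{-14n}\operatorname{per}(S\circ S).$$

*Proof.* By continuity we may assume that $S$ has positive entries. Scaling its rows or columns multiplies both sides of each inequality by the same factor. By the theorem of Sinkhorn [1964], it then suffices to consider the set $\mathcal S$ of nonnegative $S$ for which $S\circ S$ is doubly stochastic. On this set, the van der Waerden inequality [Egorychev, 1981; Falikman, 1981] gives

$$e^{-n}\le n!/n^n\le\operatorname{per}(S\circ S)\le1.$$

The rows of $S\circ G$ have norm at most 1, so Hadamard's inequality proves the first claim.

Fix $S\in\mathcal S$, and let $G$ have independent, untruncated, uniform entries, with rows $g_1,\dots,g_n$. Set

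$$Z_j=3^{n-j}\,E\big[\det(S\circ G)^2\mid g_1,\dots,g_j\big],$$

so that $Z_0=\operatorname{per}(S\circ S)$ and $Z_n=\det(S\circ G)^2$. Given the earlier rows, $Z_j$ is a positive semidefinite quadratic form in $g_j$ with trace $Z_{j-1}$. By induction $Z_j>0$ almost surely, and $Z_j/Z_{j-1}$ is a convex combination of terms $\langle b,g_j\rangle^2$ with $\|b\|=1$.

By the cube slicing theorem of Ball [1986], $\langle b,g_j\rangle$ has density at most $1/\sqrt2$. Hence $E|\langle b,g_j\rangle|^{-1/2}\le2^{5/4}$. Convexity of $s\mapsto s^{-1/4}$, applied one row at a time, gives

$$E\,(Z_n/Z_0)^{-1/4}\le2^{5n/4}.$$

By Markov's inequality, $Z_n\le2^{-9n}Z_0$ has probability at most $2^{-n}$. Since $Z_0\ge2^{-3n}$, we conclude that

$$P\big(|\det(S\circ G)|\le2^{-6n}\big)\le2^{-n}.$$

Divide $[0,1]^{n\times n}$ into $2^{10n^3}$ cubes of side $2^{-10n}$, and choose a point of $\mathcal S$ in each cube which meets $\mathcal S$. Except with probability $2^{10n^3-mn}=2^{-2n^3}$, every chosen point $S'$ satisfies $|\det(S'\circ G_l)|>2^{-6n}$ for some $l$, before truncation.

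For matrices whose rows have norm at most 1, replacing one row changes the determinant by at most the distance between the two rows. Moving from $S'$ to another point of $\mathcal S$ in its cube, and then truncating $G_l$, therefore changes the determinant by at most $(n^{3/2}+n)2^{-10n}\le2^{-6n-1}$. So $\max_l|\det(S\circ G_l)|\ge2^{-7n}$ on all of $\mathcal S$. ■

*Proof of Proposition 8.* Fix $G=G_l$. By the choice of $\lambda$, the matrix

$$\Gamma=\begin{pmatrix}\lambda I&G\\G^\top&\lambda I\end{pmatrix}$$

is positive semidefinite. Hence $\sqrt{\kappa(x,y)}\,\Gamma_{ab}=\langle\phi(x,a),\phi(y,b)\rangle$ for a map $\phi$ from $\mathcal X\times\{1,\dots,2n\}$ to a real Hilbert space. Consider the exterior products

$$\xi(X)=\bigwedge_{i=1}^n\phi(x_i,i),\qquad\xi'(X)=\bigwedge_{i=1}^n\phi(x_i,n+i).$$

They satisfy

$$\langle\xi(X),\xi'(Y)\rangle=\det(S\circ G),\qquad\langle\xi'(X),\xi(Y)\rangle=\det(S\circ G^\top),$$

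$$\langle\xi(X),\xi(Y)\rangle=\langle\xi'(X),\xi'(Y)\rangle=\lambda^n\prod_is_{ii}.$$

The $l$-th summand of $k_{\det}$ is therefore the kernel of the feature map $\xi\otimes\xi+\xi'\otimes\xi'$. This proves positive definiteness.

The lower bound is the second claim of Lemma 9. For the upper bound, an $n\times n$ matrix with independent centered entries in $[-1,1]$ has norm $O(\sqrt n+s)$ except with probability $2e^{-s^2}$ [Vershynin, 2018, Theorem 4.4.5]. With $s=3\sqrt n$, we get $\lambda=O(\sqrt n)$ except with probability $24n^2e^{-9n}\le2^{-n-1}$. Then $\lambda^{2n}\le2^{O(n)}n!$, and the first claim of Lemma 9 bounds the determinants. The two failure probabilities add up to at most $2^{-n}$.

The last assertion follows from (1) and from $\prod_i\kappa(x_i,y_i)\le e^{-d_{\mathrm{MK}}(X,Y)}$. ■

## 6 Discussion

### 6.1 Scope of the lower bounds

The proofs only use clouds whose own Gram matrix is $I$. Propositions 3 and 5 therefore also apply to approximations of the normalized kernel $k_{\mathrm{per}}(X,Y)/\sqrt{k_{\mathrm{per}}(X,X)\,k_{\mathrm{per}}(Y,Y)}$, which is the form used in the experiments of [Cuturi, 2007].

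Two features of the model matter. First, a rule sees only kernel values, and not the coordinates of the points. Second, it must be positive definite on collections of any size. The bounds say nothing against repairing the Gram matrix of one training set, for instance by adding a multiple of the identity which depends on that set.

### 6.2 Remaining questions

The lower bounds and the construction concern different classes of kernels on points, and they do not meet. We do not know whether a polynomial scheme which uses the order of the points exists for some ratio above $e^{\gamma n}$. We also have no lower bound for rules which need only work for Gaussian kernels.

For negative definite costs, the term $n!\prod_i\kappa(x_i,y_i)$ is all that separates Proposition 8 from a simply exponential approximation of the permanent. It would be interesting to remove it. We have not optimized the constants of $k_{\det}$, and we make no claim about its accuracy in learning tasks.
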